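# How Many Machine Learning Fits Does a Nonparametric Graphical Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric partial correlations let one weight the edges of a graph using any regression method, but the standard estimator fits $p(p-1)$ models for $p$ features. We determine how many fits are needed when the learner is a black box that solves any bounded prediction task to root mean squared error $\varepsilon$. Suppose that the features are bounded, residual variances are bounded below, the graph has at most $k\ge p$ edges, and each training example is built from one observation. With $q\gtrsim\log p$ adaptively chosen tasks and unlimited data, the minimax error in the edge weights is of order $\min\{1,\varepsilon^2\max(1,k/q)\}$. Second-order accuracy therefore takes a number of fits proportional to the number of edges. In the worst case, no masking, denoising or contrastive scheme of this kind avoids the quadratic cost of a dense graph. The matching procedure does not need to know the graph and has the same influence function as the standard estimator. We also give two ways around the lower bound. Under an overlap condition, $p$ fits suffice for any graph. If a training example may combine $p(p-1)$ observations, $O(\log p)$ fits suffice.

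## 1. Introduction

Networks of genes, proteins or brain regions are often summarized by a graph in which each edge carries a weight. The weight measures the dependence between two features after adjustment for all the others. For Gaussian data it is the partial correlation, and one regression per feature yields the whole graph.

Xiang & Simon (2020) freed this construction from the Gaussian model. For features $V=(V_1,\dots,V_p)$, they weight the pair $\{i,j\}$ by

$$\Psi_3^{ij}=\frac{\mathrm E[\mathrm{Cov}(V_i,V_j\mid V_{-ij})]}{\sqrt{\mathrm E[\mathrm{Var}(V_i\mid V_{-ij})]\,\mathrm E[\mathrm{Var}(V_j\mid V_{-ij})]}},\tag{1}$$

where $V_{-ij}$ denotes the remaining features. To estimate (1), one predicts $V_i$ and $V_j$ from $V_{-ij}$ and correlates the residuals. Prediction errors of size $\varepsilon$ cause a bias of only $\varepsilon^2$, which is what permits the use of machine learning.

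The price, which they raise in their discussion, is that every pair needs its own models. It is natural to expect that this work can be shared. One might train a single network to fill in masked features, learn the joint distribution by denoising or by contrast with synthetic data, or let early fits suggest better prediction problems.

In this paper we allow all of these strategies and ask what they can achieve. We assume only that each fitted model has error at most $\varepsilon$. For bounded features with residual variances bounded below, we prove the following.

- **Sharing fails in the worst case.** Take any $m\ge3$ conditioning sets, none contained in another. If each training example is built from one observation, then $q$ fits leave an error of order at least $\min(1,\varepsilon^2m/q)$, however much data is available. For (1), $m=\binom p2$.
- **Only edges are expensive.** If the graph has $k$ edges, then $p+4k+O(\log p)$ fits give every weight with bias $O(\varepsilon^2)$. No smoothness, positivity, faithfulness or degree condition is needed. For $k\ge p$ this number is optimal up to a constant.
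- **The lower bound needs both of its main ingredients.** The quadratic cost disappears if conditional densities are bounded above and below, or if training examples combine many observations.

The main obstacle in the lower bound is that a prediction task is a very powerful query. One classifier, trained to separate the data from a known reference distribution, reveals the entire density ratio. Arguments that perturb a known distribution therefore fail. We instead use a random reference distribution whose distance from everything the analyst has learned is itself unknown.

## 2. Related Work

Earlier work falls into three groups. The first concerns black-box estimation of a single parameter. Shah & Peters (2020) showed that conditional independence cannot be tested without assumptions, and proposed a test based on residual covariance. Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) proved that second-order bias is unavoidable when only the accuracy of a fixed list of nuisance estimates is known. Gu et al. (2026), Gu (2026) and Hu & Simchi-Levi (2026) obtained finer rates by separating a learner's approximation and stochastic errors. We let the analyst invent the prediction tasks, and ask whether they can be shared among many parameters. We know of no earlier lower bound for that question.

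The second group avoids refitting by using structure. For sparse Gaussian graphs, nodewise regressions support both selection and testing (Meinshausen & Bühlmann, 2006; Liu, 2013). Ren et al. (2015) noted that their pairwise lasso fits need to be recomputed only for selected variables, and our Theorem 2 is an analogue for arbitrary laws and learners. For variable importance, Covert et al. (2021) discuss models trained with random masks, Gao et al. (2022) linearize a neural network, and Chakraborty et al. (2024) use a model of the covariate distribution.

The third group studies access to a distribution through an oracle. This includes statistical queries (Kearns, 1998) and reductions between learning problems (Beygelzimer et al., 2009). A statistical query returns a number, whereas our learner returns a function that can be evaluated anywhere.

Our lower bound borrows several tools. Mixtures over random signs are standard in functional estimation (Robins et al., 2009). Our encoding of the features is the secret-sharing scheme of Ito et al. (1987). The repeated random reweighting resembles stochastic localization (Eldan, 2013). Stopping it at a random time follows the idea of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

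## 3. Dependence Measures and Black-Box Learners

Let $V\in[-1,1]^p$ have law $P$, with $p\ge3$. A *target* is a triple $(i,j,S)$ with $i\ne j$ and $i,j\notin S$. We consider the three measures of Xiang & Simon (2020):

$$\Psi_1=\mathrm E[\mathrm{Cov}(V_i,V_j\mid V_S)],\qquad \Psi_2=\mathrm E[\mathrm{Corr}(V_i,V_j\mid V_S)],$$

and $\Psi_3$, defined as in (1) with $V_S$ in place of $V_{-ij}$.

A pair $\{i,j\}$ is an *edge* if $V_i$ and $V_j$ are dependent given $V_{-ij}$. Write $\mu_{ij}=\mathrm E[V_i\mid V_{-ij}]$ and $v_{ij}=\mathrm E(V_i-\mu_{ij})^2$. Fix $0<v_0\le1/16$, and let $\mathscr M_k$ be the set of laws with at most $k$ edges and all $v_{ij}\ge v_0$. Constants $C$ may depend on $v_0$.

### 3.1. Tasks and Learners

A *task of batch size $b$* is a randomized rule that turns $b$ independent draws from $P$ into an input $F$, in any standard Borel space, and a label $L\in[-1,1]$. Its regression function is $r(F)=\mathrm E[L\mid F]$.

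**Assumption 1** *Given a task, the learner returns a function $g$ with $\mathrm E\{g(F)-r(F)\}^2\le\varepsilon^2$.*

We call this an *$\varepsilon$-learner*, and each use of it a *fit*. Its output may depend on $P$ and on the submitted tasks, but not otherwise on the analyst's sample. In practice it would be trained on separate data. By clipping, we take $|g|\le1$.

A *procedure* observes an i.i.d. sample from $P$, submits tasks one at a time, and returns estimates. Each task may depend on the sample, on earlier fits and on external randomness. Computation is unrestricted.

Batch size one already covers regression on engineered features, prediction of masked or noisy coordinates, and classification against a generator built from earlier fits. Contrasting an observation with one whose coordinates were swapped with a second observation has batch size two. A model with several outputs counts as one fit if its error is controlled on average over the outputs.

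### 3.2. Packing Tasks Together

Any $h$ tasks can be merged by choosing one uniformly at random and adding its index to the input. A single fit then solves them with average squared error at most $\varepsilon^2$, and so solves each with squared error at most $h\varepsilon^2$. We call this *packing*. Training with random masks is an example. The question is whether anything does better.

## 4. Estimating the Parameters

### 4.1. A Lower Bound for All Adaptive Procedures

**Theorem 1** *Consider $m\ge3$ targets whose conditioning sets are distinct, with none contained in another. Let $\Psi$ be any of $\Psi_1,\Psi_2,\Psi_3$. Take any $\varepsilon>0$, any sample size, and any procedure that uses at most $q$ fits of batch size $b$. Then there are a law $P$, an $\varepsilon$-learner and a target for which, with probability greater than $1/4$,*

$$|\widehat\Psi-\Psi(P)|>\frac1{1280}\min\left\{\frac1{b^2},\ \frac{\varepsilon^2m}{qb}\right\}.\tag{2}$$

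*The law has a density on $[-1,1]^p$ and satisfies $\mathrm{Var}(V_l\mid V_{-l})\ge1/16$ for every $l$. When $b=1$, the ratio $m/q$ can be replaced by $\max(1,m/q)$.*

So for $b=1$ and small $\varepsilon$, a bias of order $\varepsilon^2$ requires a constant fraction of a fit per conditioning set. This means order $p$ fits for the weights at one node, and order $p^2$ for a graph. It means order $\binom pr$ for all partial correlations given $r$ features, $1\le r\le p-2$.

### 4.2. A Procedure That Pays Only for Edges

Let $\nu_i=\mathrm E[V_i\mid V_{-i}]$. If $\{i,j\}$ is not an edge, then $\mu_{ij}=\nu_i$. Conversely, any function of $V_{-ij}$ that is close to $\nu_i$ is at least as close to $\mu_{ij}$. A packed fit is accurate only for most pairs, but this comparison lets us certify individual ones.

Fix $\alpha\in(0,1/2)$, let $\lambda=\log(p/\alpha)$, and let $U$ initially contain all ordered pairs.

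1. Fit $\hat\nu_i$ for each $i$.
2. With one fit, pack the regressions of $V_i$ on $V_{-ij}$ for $(i,j)\in U$, obtaining functions $g_{ij}$. Average $(g_{ij}-\hat\nu_i)^2$ over $\lceil C\lambda/\varepsilon^2\rceil$ fresh observations. If the average is at most $18\varepsilon^2$, set $\hat\mu_{ij}=g_{ij}$ and remove $(i,j)$ from $U$.
3. Repeat step 2 until $U$ is empty or a round removes fewer than half of its pairs. Fit each remaining $\hat\mu_{ij}$ separately.
4. On $n$ fresh observations, form the residuals $\hat R_{ij}=V_i-\hat\mu_{ij}$. With $\mathbb P_n$ denoting the sample average and $0/0=0$, set

$$\widehat\Psi_3^{ij}=\mathbb P_n[\hat R_{ij}\hat R_{ji}]\Big/\sqrt{\mathbb P_n[\hat R_{ij}^2]\,\mathbb P_n[\hat R_{ji}^2]}.$$

Write $R_{ij}=V_i-\mu_{ij}$. Xiang & Simon (2020) give the nonparametric efficient influence function

$$D_{ij}=\frac{R_{ij}R_{ji}}{\sqrt{v_{ij}v_{ji}}}-\frac{\Psi_3^{ij}}2\left(\frac{R_{ij}^2}{v_{ij}}+\frac{R_{ji}^2}{v_{ji}}\right).$$

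**Theorem 2** *Suppose Assumption 1 holds and $P\in\mathscr M_k$, where $k$ need not be known. With probability at least $1-2\alpha$, the procedure uses at most $p+4k+2\log_2p+1$ fits of batch size one, every $\|\hat\mu_{ij}-\mu_{ij}\|_{L^2(P)}$ is at most $7\varepsilon$, and*

$$\max_{i\ne j}\left|\widehat\Psi_3^{ij}-\Psi_3^{ij}-\mathbb P_nD_{ij}\right|\le C\left(\varepsilon^2+\frac\lambda n\right).\tag{3}$$

The two theorems together determine the minimax error. Let $\mathcal R(\varepsilon,q,k)$ be the infimum of those $\delta$ for which some procedure, using at most $q$ fits of batch size one and some finite sample, achieves

$$\Pr\Big(\max_{i\ne j}|\widehat\Psi_3^{ij}-\Psi_3^{ij}|\le\delta\Big)\ge3/4$$

for every $P\in\mathscr M_k$ and every $\varepsilon$-learner.

**Theorem 3** *If $p\le k\le\binom p2$ and $q\ge4\log_2p+6$, then, up to constants depending only on $v_0$,*

$$\mathcal R(\varepsilon,q,k)\asymp\min\left\{1,\ \varepsilon^2\max\left(1,\frac kq\right)\right\}.\tag{4}$$

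In particular, root-$n$ accuracy with $q\le k$ fits requires $\varepsilon^2\lesssim(q/k)\,n^{-1/2}$. Each saving in the number of models must be paid for by a proportional reduction in their squared error.

### 4.3. Constructing Confidence Intervals

Expansion (3) is uniform over pairs, so it supports simultaneous inference as $p$ grows.

**Corollary 1** *In Theorem 2, suppose that $\log p=o(n^{1/5})$, that $\varepsilon^2\sqrt{n\log p}\to0$, and that the variances of the $D_{ij}$ are bounded away from zero. Let $\alpha\to0$ sufficiently slowly. Then Bonferroni-adjusted Wald intervals with plug-in standard errors have asymptotic simultaneous coverage at least their nominal level. The screening rounds can be run on $o(n)$ observations.*

### 4.4. Overlap

The laws used in Theorem 1 concentrate on very thin sets. Some such behavior is necessary.

**Theorem 4** *Suppose Assumption 1 holds, and $P$ has a density $f$ on $[-1,1]^p$ with $f(v)\le Bf(v')$ whenever $v$ and $v'$ differ in one coordinate. Then $p$ fits of batch size one estimate every $\mu_{ij}$ within $C_B\varepsilon$, whatever the graph. With these estimates, (3) holds with probability at least $1-\alpha$ and a constant depending only on $B$.*

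The proof combines contrastive density estimation (Gutmann & Hyvärinen, 2010) with the classical recovery of a law from its conditionals (Besag, 1974).

### 4.5. Large Batches

The factor $b$ in the second term of (2) is also necessary, up to a logarithm.

**Theorem 5** *Suppose Assumption 1 holds with $\varepsilon\le1/16$, and take any $b$ tasks of batch size one. Then $\ell=1+\lceil\log_2b\rceil$ fits of batch size $b$ estimate all $b$ regression functions within $20\varepsilon$, with probability at least $1-\alpha$. The required sample size depends only on $b$, $\varepsilon$ and $\alpha$.*

Taking $b=p(p-1)$ gives all edge weights with bias $O(\varepsilon^2)$ from $O(\log p)$ fits. More generally, for $q\ge\ell$, we may pack the $2m$ regressions for $m$ targets into $b\lfloor q/\ell\rfloor$ tasks and apply the theorem $\lfloor q/\ell\rfloor$ times. The bias in $\Psi_1$ is then at most $C\varepsilon^2\max\{1,m\ell/(qb)\}$.

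Accuracy $\varepsilon$ on such large inputs is a demanding assumption. We offer Theorem 5 as a statement about sharpness rather than as a practical method.

## 5. Discussion

When a learner is trusted only through its prediction error and trained on single observations, the cost of weighting a graph with at least $p$ edges is proportional to its number of edges. The pairwise method of Xiang & Simon (2020) is therefore optimal in order for unrestricted dense graphs. The pre-screening they suggest can be carried out for sparse graphs with no first-order loss.

Our results count fits at a common accuracy. They do not measure training time, or the data needed to reach that accuracy. The lower bound is a worst-case statement about edge weights, and does not address tests of exact conditional independence. We have not determined the optimal number of fits under overlap or for $k<p$, nor whether the term $b^{-2}$ in (2) can be replaced by a constant.

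## Supplementary Material

### A. Proof of Theorem 1

Write the targets as $(i_a,j_a,S_a)$, $a=1,\dots,m$, and let $n$ be the sample size. Set

$$\tau^2=\min\left\{\frac1{16b^2},\frac{\varepsilon^2m}{32qb}\right\},$$

and fix an integer $M\ge\max(2,48q/\varepsilon^2)$. A small $\eta\in(0,1/4)$ will depend on $\tau$. Finally, we let an integer $N\to\infty$ with everything else fixed. All $o(1)$ terms refer to this limit and are uniform over tasks.

#### A.1. The distributions

Let $\mathcal Y=([N]\times\{\pm1\}^p)^m$. Write its points as $y=(y_1,\dots,y_m)$ with $y_a=(u_a,\sigma_a)$. An *$a$-line* is a subset obtained by fixing every coordinate except $y_a$. A tuple of points is *generic* if any two of them differ in all $m$ coordinates.

Feature $l$ will store $(y_a)_{a:\,l\notin S_a}$. Divide $[0,1]$ into intervals, one for each possible value of this vector. Given $y$, let $C_l$ be uniform on the corresponding interval and let $s_l'$ be a fair sign, all independently. Set

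$$s_l(y)=\prod_{a:\,l\notin S_a}\sigma_{a,l},\qquad V_l=\frac{2s_l(y)+s'_l}4+\eta C_l.$$

For any law of $y$, the vector $V$ has a density on $[-1,1]^p$, and $s_l'$ ensures that $\mathrm{Var}(V_l\mid V_{-l})\ge1/16$.

The value of $V_l$ determines $C_l$. Since $S_a\not\subset S_{a'}$ for $a'\neq a$, the features $V_{S_a}$ reveal every $y_{a'}$ with $a'\ne a$. They do not involve $y_a$. Conditioning on $V_{S_a}$ therefore amounts to conditioning on the $a$-line containing $y$. On each such line, the four values of $(s_{i_a},s_{j_a})$ are equally frequent.

For a positive weight function $w$ on $\mathcal Y$, let $\bar w$ be its uniform average. Let $P_w$ be the law of $V$ when $y$ is drawn with probability proportional to $w(y)$. With independent fair signs $\xi_h(y)$, define

$$w_z(y)=\prod_{h=1}^z\{1+\tau\xi_h(y)\},\qquad 0\le z\le M^q.$$

Put $\gamma_a=(s_{i_a}+s_{j_a})/2$, and let $\theta_a$ assign an independent fair sign to each $a$-line. Draw $K$ uniformly from $\{0,\dots,M^q-1\}$ and $a$ uniformly from $[m]$, independently. We compare two random choices of the true weight:

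$$H_0:\ w=w_K,\qquad\qquad H_1:\ w=w_K(1+\tau\theta_a\gamma_a).$$

All these weights are bounded above and below by positive constants that do not depend on $N$. They have mean one and, given $K$ and $a$, are independent across $a$-lines. Hence $\bar w\to1$ in probability.

On any given $a$-line, the law of large numbers shows that the average of $w_K$ over each of the four sign classes tends to one. The limiting conditional law of $(s_{i_a},s_{j_a})$ is thus uniform under $H_0$. Under $H_1$, both signs have limiting mean $\tau\theta_a/2$, and their covariance is $-\tau^2/4$. Averaging over lines gives, up to $O(\eta)+o_P(1)$,

$$(\Psi_1,\Psi_2,\Psi_3)=\begin{cases}(0,0,0)&\text{under }H_0,\\[2pt] \left(-\dfrac{\tau^2}{16},\,-\dfrac{\tau^2}{5-\tau^2},\,-\dfrac{\tau^2}{5-\tau^2}\right)&\text{under }H_1,\end{cases}\tag{5}$$

for target $a$. Choose $\eta$ so that the error in (5) is below $\tau^2/200$ with probability tending to one. An estimate within $\tau^2/40$ of the truth then distinguishes the hypotheses.

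#### A.2. The sensitivity of one task

Fix a task. Give a batch $\mathbf y=(y^1,\dots,y^b)$ the mass $\prod_c\{w(y^c)/|\mathcal Y|\}$, and generate $(F,L)$ from it. Write $\int_w$ for integration against the resulting measure, whose total mass is $\bar w^b$, and $r_w$ for its regression function. Define

$$Q_w(g)=\int_w\{2Lg(F)-g(F)^2\},\qquad \Phi(w)=\max_{|g|\le1}Q_w(g)=Q_w(r_w).$$

Then $0\le\Phi(w)\le\bar w^b$, and the mean squared error of $g$ under $P_w$ is

$$\bar w^{-b}\{\Phi(w)-Q_w(g)\}.\tag{6}$$

For bounded weights, non-generic batches have mass $o(1)$. Also, changing a bounded weight on a fraction $o(1)$ of $\mathcal Y$ changes $Q_w(g)$ and $\Phi(w)$ by $o(1)$, uniformly in $|g|\le1$.

The following lemma says that a task which is insensitive to reweighting points can be sensitive to reweighting lines in only a few directions.

**Lemma 1** *Let $w$ be bounded above and below by fixed positive constants. With fresh fair signs $\xi$ on points and $\theta_a$ on $a$-lines, put*

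$$\Delta_0=\mathrm E\,\Phi(w(1+\tau\xi))-\Phi(w),\qquad \Delta_a=\mathrm E\,\Phi(w(1+\tau\theta_a\gamma_a))-\Phi(w).$$

*Then, uniformly in $w$, we have $\Delta_0\ge-o(1)$ and*

$$\sum_{a=1}^m\Delta_a\le4m\Delta_0+4b\tau^2\bar w^b+o(1).$$

*Proof.* Let $w'$ be one of the perturbed weights. Put $r=r_w$ and $W=\prod_cw'(y^c)/w(y^c)$. Since $\tau\le1/(4b)$, we have $1/2\le W\le2$. Bayes' rule gives

$$\Phi(w')-Q_{w'}(r)=\int_w\frac{\{\mathrm E[(L-r)W\mid F]\}^2}{\mathrm E[W\mid F]},\tag{7}$$

where the conditional expectations are under $P_w$ with the signs held fixed.

On a generic batch, $W$ averages to one over the signs. So $Q_{w'}(r)$ averages to $\Phi(w)+o(1)$. For each perturbation $a=0,1,\dots,m$, it follows that

$$\tfrac12B_a-o(1)\le\Delta_a\le2B_a+o(1),\qquad B_a=\mathrm E_{\rm signs}\int_w\{\mathrm E[(L-r)W\mid F]\}^2.\tag{8}$$

This proves the first claim.

Let $(\tilde{\mathbf y},\tilde L)$ be a conditionally independent copy of $(\mathbf y,L)$ given $F$. Then

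$$B_a=\int_w(L-r)(\tilde L-r)\,\mathrm E_{\rm signs}[W\tilde W].$$

Both batches are generic outside a set of mass $o(1)$. In that case, because $m\ge3$, each point of one batch is within Hamming distance one of at most one point of the other. Let $I$ be the set of points common to the two batches. Let $n_a$ count the pairs, with one point from each batch, that differ in coordinate $a$ only. Then $|I|+\sum_an_a\le b$.

For the point perturbation, $\mathrm E_{\rm signs}[W\tilde W]=(1+\tau^2)^{|I|}$. For direction $a$, it equals

$$J_a=\prod_{y\in I}\{1+\tau^2\gamma_a(y)^2\}$$

multiplied by $n_a$ factors in $[1-\tau^2,1+\tau^2]$. It therefore differs from $J_a$ by at most $n_a\tau^2(1+\tau^2)^b\le2n_a\tau^2$.

Expanding the product $J_a$, now on all batches, gives

$$\int_w(L-r)(\tilde L-r)J_a=\sum_{T\subset\mathcal Y}\ \prod_{y\in T}\tau^2\gamma_a(y)^2\int_w\big\{\mathrm E[(L-r)\mathbb 1(T\subset\mathbf y)\mid F]\big\}^2.$$

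Every term is nonnegative. Replacing $\gamma_a^2$ by one can only increase the sum, and turns it into $B_0+o(1)$.

Finally, $\int_w|L-r||\tilde L-r|\le\bar w^b$, because $\mathrm{Var}(L\mid F)\le1$. Summing over directions and using $\sum_an_a\le b$ yields

$$\sum_{a=1}^mB_a\le mB_0+2b\tau^2\bar w^b+o(1).$$

The second claim now follows from (8). ∎

#### A.3. The learner

Write $K$ with $q$ digits in base $M$. Let $K_t$ keep the first $t$ digits and replace the others by zero. Thus $K_0=0$ and $K_t\le K<K_t+M^{q-t}$.

In the *ideal run*, the $t$-th task is answered with $r_{w_{K_t}}$. The actual learner gives this answer if it is $\varepsilon$-accurate under the true law, and gives the true regression function otherwise. It is an $\varepsilon$-learner. The two runs agree unless some ideal answer is inaccurate.

**The sample.** Let $x^1,\dots,x^n\in\mathcal Y$ be the points underlying the observations. Take as reference the law under which $K$, $a$, all signs and these points are independent and uniform. The true joint law has density $\bar w^{-n}\prod_iw(x^i)$ with respect to it.

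This density is bounded, $\bar w\to1$, and the sample is generic with probability tending to one. The joint law is therefore within $o(1)$ in total variation of the following one:

- $K$, $a$ and the sample points are independent and uniform.
- Given these, the signs are independent. Each $\xi_h(x^i)$ with $h\le K$ has mean $\tau$. Under $H_1$, each $\theta_a(x^i)$ has mean $\tau\gamma_a(x^i)$. All other signs are fair.

We work under this law, ignoring non-generic samples. The ideal run does not involve $\theta_a$. Its joint distribution with $a$ is thus the same under $H_0$ and $H_1$.

**Accuracy of the ideal answers.** Fix $t$. Condition on the sample, the procedure's randomness, $K_{t-1}$, and the signs $\xi_h$ with $h\le K_{t-1}$. This determines the $t$-th ideal task. The index $a$ and the remaining digits of $K$ are still independent and uniform.

Condition further on $K$, $a$ and the signs through step $K_t$. The later factors in $w$ then average to one on every generic batch that avoids the $a$-lines through the sample. Hence, returning to the first conditioning,

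$$\mathrm E\{\Phi(w)-Q_w(r_{w_{K_t}})\}=\mathrm E\,\Phi(w)-\mathrm E\,\Phi(w_{K_t})+o(1).\tag{9}$$

The biased signs affect only $n$ points and $n$ lines, which form a fraction $o(1)$ of $\mathcal Y$. On the right of (9), we may therefore treat all signs after step $K_{t-1}$, and $\theta_a$, as fair.

Let $\varphi(z)$ be the resulting conditional expectation of $\Phi(w_z)$, for $z\ge K_{t-1}$. By Lemma 1, $\varphi$ is nondecreasing up to $o(1)$. It is nonnegative, and its maximum has unconditional expectation at most $1+o(1)$. We now take unconditional expectations.

The $t$-th digit of $K$ is uniform, so a telescoping sum gives

$$\mathrm E\{\varphi(K)-\varphi(K_t)\}\le\mathrm E\{\varphi(K_t+M^{q-t})-\varphi(K_t)\}+o(1)\le\frac1M+o(1).$$

Similarly, $K$ is conditionally uniform on an interval of at least $M$ integers, so

$$\mathrm E\{\varphi(K+1)-\varphi(K)\}\le\frac1M+o(1).$$

The first bound shows that the expectation of (9) is at most $1/M+o(1)$ under $H_0$. Under $H_1$ we must add the average of the $\Delta_a$ at the weight $w_K$. Lemma 1 and the second bound show that the total is at most

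$$\frac5M+\frac{4b\tau^2}m+o(1).$$

Apply (6), Markov's inequality and a union bound over $t$. The probabilities that the actual and ideal runs differ, summed over the two hypotheses, are at most

$$\frac q{\varepsilon^2}\left(\frac6M+\frac{4b\tau^2}m\right)+o(1)\le\frac14+o(1).$$

**Conclusion.** Every test of $H_0$ against $H_1$ based on $a$ and the actual run therefore has error probabilities summing to at least $3/4-o(1)$.

Suppose the procedure were accurate to $\tau^2/40$ with probability at least $3/4$, for each of our laws, learners and targets. By (5), it would give a test whose error probabilities sum to at most $1/2+o(1)$. This contradiction proves (2).

For the last assertion, take $b=1$, $K=0$ and $\tau^2=\min(1/16,\varepsilon^2/2)$. Answer every task with $r_{w_0}$. Now $\bar w=1$ exactly, and (7) bounds the squared error of each answer by $2\tau^2\le\varepsilon^2$. The two runs always agree, and the same testing argument gives the lower bound $\tau^2/40$ for every $q$. ∎

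### B. Proofs of Theorem 2 and Corollary 1

Norms are in $L^2(P)$. Step 2 makes at most $2p^2$ comparisons in total. Each uses fresh data and a variable in $[0,4]$. By the multiplicative Chernoff bounds, the following holds with probability at least $1-\alpha$: every pair with $\|g_{ij}-\hat\nu_i\|\le3\varepsilon$ is removed, and no pair with $\|g_{ij}-\hat\nu_i\|>6\varepsilon$ is removed. We work on this event.

**Accuracy.** The function $\mu_{ij}$ is the orthogonal projection of $\nu_i$ onto functions of $V_{-ij}$. Every removed pair therefore satisfies

$$\|g_{ij}-\mu_{ij}\|\le\|g_{ij}-\nu_i\|\le7\varepsilon.$$

Pairs fitted separately have error at most $\varepsilon$.

**Number of fits.** In any round, at most $|U|/4$ pairs have $\|g_{ij}-\mu_{ij}\|>2\varepsilon$. Every other non-edge is removed, since for it $\mu_{ij}=\nu_i$. So at most $2k+|U|/4$ ordered pairs remain.

If more than $|U|/2$ remain, then $|U|<8k$, and fewer than $4k$ pairs are fitted separately. Every earlier round at least halves $U$, so there are at most $2\log_2p+1$ rounds.

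**Expansion.** Condition on the fits. The variables $\hat R_{ij}\hat R_{ji}-R_{ij}R_{ji}$ and $\hat R_{ij}^2-R_{ij}^2$ are bounded and have second moments at most $C\varepsilon^2$. Their means are at most $49\varepsilon^2$ in absolute value, because the true residuals are orthogonal to functions of $V_{-ij}$.

By Bernstein's inequality and a union bound, with probability at least $1-\alpha$, their sample averages are all at most $C(\varepsilon^2+\lambda/n)$ in absolute value. On the same event, the sample second moments of the true residuals are within $C\sqrt{\lambda/n}$ of their expectations.

Taylor expansion of $(c,v,v')\mapsto c/\sqrt{vv'}$ gives (3) when $\varepsilon^2+\lambda/n$ is below a constant depending on $v_0$. Otherwise (3) holds because its left side is bounded. ∎

**Proof of Corollary 1.** We may enlarge $\varepsilon$ so that

$$\lambda\log p/n\ll\varepsilon^2\ll(n\log p)^{-1/2}.$$

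Screening then uses $o(n)$ observations, and $\sqrt n$ times the remainder in (3) is $o(1/\sqrt{\log p})$.

The plug-in variance of $D_{ij}$ is a smooth function of residual moments of order at most four. Its error is therefore uniformly $O_P(\varepsilon+\sqrt{\lambda/n})=o_P(1/\log p)$.

The Bonferroni critical value is $O(\sqrt{\log p})=o(n^{1/6})$. In this range, Cramér's moderate deviation theorem for bounded summands gives normal tail probabilities with relative error $o(1)$. Shifting the critical value by $o(1/\sqrt{\log p})$ also changes them by a factor $1+o(1)$. A union bound completes the proof. ∎

### C. Proof of Theorem 3

For the lower bound, let $p_0$ be the largest integer with $m=\binom{p_0}2\le k$. Then $3\le p_0\le p$ and $m\ge k/2$. Apply Theorem 1 with $b=1$ to all pairs among the first $p_0$ features. Append $p-p_0$ independent uniform features, which a procedure could simulate for itself. The resulting laws lie in $\mathscr M_k$, and the weights among the first $p_0$ features are unchanged.

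For the upper bound, let $h=\lceil10k/q\rceil$. Run the procedure of Section 4.2 with $\varepsilon\sqrt h$ in place of $\varepsilon$, packing the separate fits of steps 1 and 3 in groups of $h$. On the event of Theorem 2, the number of fits is at most

$$\lceil p/h\rceil+\lceil4k/h\rceil+2\log_2p+1\le q.$$

Off that event, stop if the budget is exhausted. By (3) and Hoeffding's inequality, the largest error is at most $C(h\varepsilon^2+\sqrt{\lambda/n}+\lambda/n)$ with probability at least $1-3\alpha$. Take $\alpha=1/12$ and let $n\to\infty$. The zero estimator supplies the bound one. ∎

### D. Proof of Theorem 4

Densities and integrals are with respect to uniform probability on $[-1,1]$. The conditional density $f_i$ of $V_i$ given $V_{-i}$ lies in $[1/B,B]$.

For the $i$-th task, draw a fair sign $L$. Let $F=V$ if $L=1$. Otherwise, let $F$ be $V$ with its $i$-th coordinate replaced by a uniform draw. The regression function is $(f_i-1)/(f_i+1)$, and the law of $F$ dominates $P/2$. Clipping and inverting the fit gives $\hat f_i\in[1/B,B]$ with $\|\hat f_i-f_i\|_{L^2(P)}\le C_B\varepsilon$.

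Since $f_j/f_i=f(v_j\mid v_{-ij})/f(v_i\mid v_{-ij})$, we have

$$\mu_{ij}(v_{-ij})=\int v_i\left\{\int\frac{f_j(v)}{f_i(v)}\,dv_j\right\}^{-1}dv_i.$$

Substitute $\hat f_i$ and $\hat f_j$. The pointwise error is at most

$$C_B\iint\big(|\hat f_i-f_i|+|\hat f_j-f_j|\big)\,dv_i\,dv_j.$$

The conditional density of $(V_i,V_j)$ given $V_{-ij}$ is at least $B^{-2}$, so Jensen's inequality bounds the $L^2(P)$ error by $C_B\varepsilon$. The $v_{ij}$ are bounded below in terms of $B$, and the proof of (3) applies unchanged. ∎

### E. Proof of Theorem 5

Let the tasks be $(F_c,L_c)$, with regression functions $r_c$, for $c=1,\dots,b$. As in boosting (Friedman, 2001), we repeatedly fit residuals. Given estimates $|g_c|\le1$, put $e_c=(r_c-g_c)/4\in[-1/2,1/2]$, and suppose we know that $\sum_c\|e_c\|^2\le D$. One packed fit gives this with $D=b\varepsilon^2$. We show that one further fit replaces $D$ by $D/2+12\varepsilon^2$.

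**The task.** From the $c$-th observation of a batch, generate $(F_c,L_c)$ and then a sign $Y_c$ with mean $\{L_c-g_c(F_c)\}/4$. Thus $\mathrm E[Y_c\mid F_c]=e_c(F_c)$. Let the $A_c$ be independent Bernoulli variables with mean $\rho=\min\{1,1/(8D)\}$.

The label is a fair sign $L$. The input consists of the triples $(A_c,F_c,W_c)$, where $W_c=A_cLY_c$. By Bayes' rule, the regression function is

$$G^*=\tanh\sum_cW_c\operatorname{artanh}e_c(F_c).$$

Let $G$ be the fit. From now on condition on $L=1$. The triples are then independent, and $\mathrm E(G-G^*)^2\le2\varepsilon^2$.

Let $d_c(x)$ be half the difference between the values of $G$ when its $c$-th triple is $(1,x,1)$ and when it is $(1,x,-1)$, averaged over the other triples. Define $d_c^*$ from $G^*$ in the same way.

**Signal.** Put $T=\sum_{c'\ne c}W_{c'}\operatorname{artanh}e_{c'}(F_{c'})$. The addition formula for $\tanh$ gives

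$$d_c^*(x)=e_c(x)\,\mathrm E\left[\frac{1-\tanh^2T}{1-e_c(x)^2\tanh^2T}\right].$$

We have $|\operatorname{artanh}e|\le1.1|e|$ for $|e|\le1/2$, and $\rho D\le1/8$. Hence $\mathrm ET^2\le1.21/8+(1.1/8)^2<1/4$. The expectation in the display lies in $[3/4,1]$, so

$$\sum_c\|e_c-d_c^*\|^2\le D/16.$$

**Error.** By independence, the centered conditional expectations of $G-G^*$ given single triples are orthogonal. Their variances sum to at most $2\varepsilon^2$. Conditioning on $(A_c,F_c)$ shows that the $c$-th variance is at least $\rho\,\mathrm E[(1-e_c^2)(d_c-d_c^*)^2]$. Therefore

$$\sum_c\|d_c-d_c^*\|^2\le3\varepsilon^2/\rho\le3\varepsilon^2(1+8D).$$

Estimate the average defining $d_c$ from $n'$ fresh batches. The resulting $\hat d_c$ satisfy $\mathrm E\sum_c\|\hat d_c-d_c\|^2\le b/n'$. For $n'\ge b\ell/(\alpha\varepsilon^2)$, this sum is at most $\varepsilon^2$ in every round, with probability at least $1-\alpha$.

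**Update.** Replace $g_c$ by $g_c+4\hat d_c$, clipped to $[-1,1]$. Since $\varepsilon\le1/16$, the new value of $\sum_c\|e_c\|^2$ is at most

$$3\left\{\frac D{16}+3\varepsilon^2(1+8D)+\varepsilon^2\right\}\le\frac D2+12\varepsilon^2.$$

After $\lceil\log_2b\rceil$ rounds, $D\le25\varepsilon^2$. Thus $\sum_c\|r_c-g_c\|^2\le400\varepsilon^2$. ∎
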